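# Mixed-Logit Pricing under Packing Constraints: Optimal Approximation Ratios for a Fixed Number of Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well revenue can be approximated in polynomial time under a mixed-logit model with a fixed number $T$ of segments. Price sensitivities may depend on both the product and the segment, and prices obey linear upper limits with nonnegative coefficients. For a given assortment there is a sharp threshold $\alpha_T$: the ratio $\alpha_T-\epsilon$ is attainable, and for $T\ge2$ the ratio $\alpha_T+\epsilon$ is NP-hard. We prove that $\alpha_1=1$, $\alpha_2=1/2$ and $\alpha_3<0.492$. The thresholds do not tend to zero. They converge to $\alpha^*=0.48045\ldots$, the root in $(0,1)$ of $\alpha=e(1-\alpha)^2\ln\frac1{1-\alpha}$. If the assortment is chosen together with the prices, every constant ratio is NP-hard already for one segment. The best ratio for fixed $T$ and $J$ constraints is then $\Theta(\log\log J/\log J)$, unless NP has randomized algorithms with running time $n^{O(\log\log n)}$. Running times are measured in the encoding length and the largest price term in a utility.

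**Notation:** Vectors and matrices are set in bold, and inequalities between vectors hold componentwise. We write $[m]=\{1,\dots,m\}$ and $a^+=\max\{a,0\}$. An algorithm has *ratio* $\alpha$ if it returns a feasible solution worth at least $\alpha$ times the optimal value OPT.

## 1 Introduction

This paper concerns the pricing problem

$$
\max_{\mathbf x}\left\{f(\mathbf x)=\sum_{t\in[T]}\omega_t\,\frac{\sum_{i\in[m]}g^t_i(x_i)}{1+\sum_{i\in[m]}h^t_i(x_i)}\ \Bigg|\ \mathbf l\le\mathbf x\le\mathbf u,\ \ \mathbf B\mathbf x\le\mathbf C\right\}.\tag{Price}
$$

Here $h^t_i(x)=a_{ti}e^{-\beta_{ti}x}$ is the attraction of product $i$ to segment $t$ at price $x$, $g^t_i(x)=xh^t_i(x)$, and $\omega_t$ is the size of segment $t$. The matrix $\mathbf B$ is nonnegative, so the constraints are of packing type. The main example is a *bundle budget* $\sum_{i\in S}x_i\le W$. We also study the version in which binary variables decide which products are offered.

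**Joint binary-continuous fractional programming.** Pham, Duong, Mai, Ta and Hà (2022) treat such problems by cutting each price interval into $K$ pieces. They describe all nonlinear terms with one shared set of $mK$ binary variables, and obtain a mixed-integer convex program whose error can be made arbitrarily small. Their simplified model assumes that lowering a price preserves feasibility (their Assumption 2), and bundle budgets are among their examples. Solving this program may take exponential time. We ask how much of its accuracy any polynomial-time method can retain.

**Mixed-logit pricing.** The objective of (Price) can have several local maxima (Li et al., 2019). Suppose that $T$ is fixed and $\beta_{ti}$ does not depend on $t$. Then there are approximation schemes without coupling constraints (van de Geer and den Boer, 2022) and with packing constraints (Pham and Mai, 2026). Pham and Mai point out that their techniques do not reach segment-dependent sensitivities. For that case, Marandi and Lurkin (2023) give a branch-and-bound method. Zhu, He and Tawarmalani (2026) give strong formulations for finite price lists and prove that version NP-hard, which does not exclude an approximation scheme. *To our knowledge, the best earlier polynomial-time ratio for (Price) is $1/T-\epsilon$, obtained by optimizing for one segment at a time, and no constant ratio had been ruled out for fixed $T$.*

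**Rounding and hardness techniques.** We use several established tools. These are the enumeration of large items followed by vertex rounding (Frieze and Clarke, 1984), dynamic programming over rounded numerators and denominators (Désir, Goyal and Zhang, 2022), and randomized rounding (Raghavan and Thompson, 1987). The idea of converting any integrality gap into a hardness result comes from Raghavendra (2008) and Kumar et al. (2011), who assume the Unique Games Conjecture. In our setting, a theorem of Guruswami and Lee (2018) gives NP-hardness instead.

**Our contributions.**

(i) **An optimal algorithm for each fixed $T$.** We relax the shared binary variables, use the relaxed solution to set a cap on each price, and optimize below the caps. This attains the ratio $\alpha_T-\epsilon$, where $\alpha_T$ is defined by the variational formula (1) below (Theorem 1). For $T\ge2$, the ratio $\alpha_T+\epsilon$ is NP-hard (Theorem 3). A mixed-integer convex relaxation that reaches it for all packing constraints needs $\Omega(m)$ integer variables (Proposition 1).

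(ii) **A tight constant that does not depend on $T$.** Theorem 2 shows that
$$\alpha_1=1,\qquad \alpha_2=\tfrac12,\qquad 0.492>\alpha_3\ge\alpha_4\ge\cdots\ \longrightarrow\ \alpha^*=0.48045\ldots$$
Thus 48% of the optimal revenue can be secured for every fixed number of segments, and 48.1% cannot unless P = NP.

(iii) **The cost of joint decisions.** With one segment, it is easy to optimize the prices alone or the assortment alone. We show that optimizing both within any constant ratio is NP-hard. Under a slightly stronger complexity assumption, the best ratio for fixed $T$ and $J$ constraints is $\Theta(\log\log J/\log J)$ (Theorem 4).

**Paper Outline.** The algorithm is in Section 2. Section 3 evaluates its ratio and shows that it is optimal. Section 4 treats joint decisions, and Section 5 lists what remains open. Proofs are collected in Appendix A.

## 2 Solution Method: Relaxed Binary Variables and Price Caps

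A *market* consists of the data $(\boldsymbol\omega,\mathbf a,\boldsymbol\beta,\mathbf l,\mathbf u)$. An instance is a market together with $(\mathbf B,\mathbf C)$. The following assumption is in force throughout.

**Assumption 1.** *All $\omega_t$, $a_{ti}$ and $\beta_{ti}$ are positive, $\mathbf 0\le\mathbf l\le\mathbf u$, $\mathbf B\ge0$, and $\mathbf B\mathbf l\le\mathbf C$.*

Inputs are rational. The *size* $L$ of an instance is its encoding length plus $\lceil\max_{t,i}\beta_{ti}u_i\rceil$. The second term accounts for the digits needed to write down the attractions. It is bounded by a constant in each of our hardness reductions. "Polynomial" always refers to $L$.

Our algorithms round attractions upward to rational numbers, with relative error at most an accuracy parameter $\delta$. This changes each numerator and denominator by a factor of at most $1+\delta$, so we leave it out of the notation.

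### 2.1 Discretizing the Prices

**Lemma 1.** *Let $\delta\in(0,1)$.*

*(i) In time $\mathrm{poly}(L/\delta)$ one can build finite grids $G_i\subseteq[l_i,u_i]$ containing $l_i$ such that rounding the prices of an optimal solution down to the grids loses at most $\delta\,\mathrm{OPT}$. This also holds for the joint problem of Section 4.*

*(ii) If $\mathbf l\le\mathbf x\le\mathbf u$ are the only constraints, the ratio $1-\delta$ for (Price) is attainable in time $(L/\delta)^{O(T)}$.*

### 2.2 Relaxing the Shared Binary Variables

In the model of Pham et al. (2022), the binary variable $z_{ik}$ indicates that $x_i$ has reached its $k$-th breakpoint. If we only require $1\ge z_{i1}\ge z_{i2}\ge\dots\ge0$, these variables become the tail probabilities of a random price.

Accordingly, a *mixed price vector* $\boldsymbol\xi$ assigns to each product a finitely supported random variable $\xi_i$ with values in $[l_i,u_i]$. Ordinary price vectors are the deterministic case. The relaxed objective is

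$$
f(\boldsymbol\xi)=\sum_t\omega_t\frac{N_t(\boldsymbol\xi)}{D_t(\boldsymbol\xi)},\qquad N_t(\boldsymbol\xi)=\sum_i\mathbb E\,g^t_i(\xi_i),\qquad D_t(\boldsymbol\xi)=1+\sum_i\mathbb E\,h^t_i(\xi_i),
$$

and the relaxed constraints are $\mathbf B\,\mathbb E\boldsymbol\xi\le\mathbf C$. When they hold, every price vector in the box $[\mathbf l,\mathbb E\boldsymbol\xi]$ is feasible.

Write $\boldsymbol\zeta\preceq\boldsymbol\xi$ if each $\zeta_i$ takes all its values in $[l_i,\mathbb E\xi_i]$. Define

$$
\operatorname{cap}(\boldsymbol\xi)=\sup_{\boldsymbol\zeta\preceq\boldsymbol\xi}f(\boldsymbol\zeta),\qquad\qquad \alpha_T=\inf\frac{\operatorname{cap}(\boldsymbol\xi)}{f(\boldsymbol\xi)}.\tag{1}
$$

The infimum runs over all markets with $T$ segments, real data and any number of products, and over all $\boldsymbol\xi$ with $f(\boldsymbol\xi)>0$.

We have $D_t\ge1$, and $g^t_i,h^t_i$ are Lipschitz on bounded sets, both in the price and in their parameters. Replacing $\zeta_i$ by $\min\{\zeta_i,\mathbb E\xi_i\}$ therefore shows that every mixed price vector $\boldsymbol\zeta$ satisfies

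$$
f(\boldsymbol\zeta)\le\operatorname{cap}(\boldsymbol\xi)+K_0\sum_i\mathbb E(\zeta_i-\mathbb E\xi_i)^+,\tag{2}
$$

where $K_0$ depends only on the market. For the same reasons, $f(\boldsymbol\xi)$ and $\operatorname{cap}(\boldsymbol\xi)$ are continuous in the market data and in the atoms and probabilities of $\boldsymbol\xi$. Hence $\alpha_T$ is unchanged if we require all these numbers to be rational, or if we allow $a_{ti}=0$ and $\beta_{ti}=0$.

### 2.3 Selecting the Price Caps

A product that carries a large part of some denominator cannot be rounded safely, so we fix such products by enumeration.

> **Capping Procedure** (with accuracy $\delta$)
>
> - **Step 1 (Enumerate).** Build the grids $G_i$. Run Steps 2 and 3 for every choice of powers $d_t$ of $1+\delta$ with $1\le d_t\le(1+\delta)D_t(\mathbf l)$, of a set $H$ of at most $T/\delta$ products, and of prices $p_i\in G_i$ for $i\in H$.
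> - **Step 2 (Solve the relaxation).** Put $G_i'=\{p_i\}$ for $i\in H$. For other products put $G'_i=\{p\in G_i: h^t_i(p)\le\delta d_t\ \forall t\}$. Solve the following linear program in the probabilities, skipping the choice if it is infeasible:
> $$\max\Big\{\sum_t\omega_tN_t(\boldsymbol\xi)/d_t\ \Big|\ \xi_i\text{ is supported on }G_i'\ \forall i,\ \ D_t(\boldsymbol\xi)\le d_t\ \forall t,\ \ \mathbf B\,\mathbb E\boldsymbol\xi\le\mathbf C\Big\}.\tag{LP}$$
> - **Step 3 (Optimize below the caps).** Apply Lemma 1(ii) to the box $[\mathbf l,\mathbb E\boldsymbol\xi]$.
> - **Step 4 (Return).** Output the best price vector found.

**Theorem 1.** *For every fixed $T$ and $\epsilon>0$, the Capping Procedure with a suitable $\delta=\Theta(\epsilon/T)$ runs in deterministic time $L^{O(T^2/\epsilon)}$ and has ratio $\alpha_T-\epsilon$ for (Price).*

## 3 Performance Guarantees

### 3.1 The Value of the Threshold

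The function $(e^{2s}-e^s)/s$ has a power series with positive coefficients, so it increases from $1$ to $\infty$ on $(0,\infty)$. Let $s$ be the point at which it equals $e$. Numerically, $0.6547<s<0.6549$. Define

$$
\alpha^*=1-e^{-s}=s\,e^{1-2s}=0.48045\ldots\tag{3}
$$

Equivalently, $\alpha^*$ is the unique root in $(0,1)$ of $\alpha=e(1-\alpha)^2\ln\frac1{1-\alpha}$.

A random price can be brought under its cap in two ways. We can replace it by its mean, which suits segments with low sensitivity. We can also truncate it at its mean, which suits segments with high sensitivity. A fair coin between the two works for all segments at once.

**Lemma 2.** *Let $\xi\ge0$ be finitely supported with mean $\bar x$. Let $\zeta$ equal $\bar x$ or $\min\{\xi,\bar x\}$, according to an independent fair coin. Then, for every $\beta>0$,*
$$
\mathbb E\,\zeta e^{-\beta\zeta}\ge\tfrac12\,\mathbb E\,\xi e^{-\beta\xi}\qquad\text{and}\qquad \mathbb E\,e^{-\beta\zeta}\le\tfrac1{2\alpha^*}\,\mathbb E\,e^{-\beta\xi}.
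$$

This gives $\alpha_T\ge\alpha^*$. For the converse we need markets in which both losses are unavoidable, however the roundings of different products are coordinated. The next lemma lets us design numerators and denominators separately, provided that they respect an ordering of the products.

**Lemma 3.** *Fix price intervals for products $1,\dots,m$. For each $t\in[T]$, choose a product $i(t)$ and functions*
$$
\psi_t(x)=c_txe^{-b_tx},\qquad \Delta_t(\boldsymbol\zeta)=c_{t0}+\sum_{i<i(t)}c_{ti}\,\mathbb E\,e^{-\zeta_i},
$$
*with $c_t,c_{t0}>0$ and $b_t,c_{ti}\ge0$. Let $\Phi(\boldsymbol\zeta)=\sum_t\mathbb E\,\psi_t(\zeta_{i(t)})/\Delta_t(\boldsymbol\zeta)$. Then, whenever $\Phi(\boldsymbol\xi)>0$,*
$$\alpha_T\le\sup_{\boldsymbol\zeta\preceq\boldsymbol\xi}\Phi(\boldsymbol\zeta)/\Phi(\boldsymbol\xi).$$

We apply Lemma 3 to a chain of products in which each denominator is a moving average of earlier attractions. A gain from lowering one price is then lost again further along the chain.

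**Theorem 2.** *The sequence $\alpha_T$ is nonincreasing, and the following hold.*

*(i) $\alpha_T\ge\alpha^*$ for every $T$.*

*(ii) $\alpha_1=1$, $\alpha_2=1/2$ and $\alpha_3<0.492$.*

*(iii) $\alpha_{3n}\le(1+n^{-1/2})\,\alpha^*$ for every $n\ge2$. In particular, $\alpha_T\to\alpha^*$.*

### 3.2 Limits on All Other Methods

The constant $\alpha_T$ was defined through one particular relaxation. It turns out to bound every polynomial-time algorithm.

**Theorem 3.** *For every fixed $T\ge2$ and $\epsilon>0$, it is NP-hard to attain the ratio $\alpha_T+\epsilon$ for (Price), even if all rows of $\mathbf B\mathbf x\le\mathbf C$ are bundle budgets.*

Pham et al. (2022) give all segments the same weight in their pricing model. Our two-segment example has equal weights. In general, rational weights can be made equal by repeating segments. So for equal weights, too, the threshold at $T=2$ is $1/2$, and each ratio above $\alpha^*$ is NP-hard for some fixed $T$.

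The same threshold limits formulations, with no complexity assumption. A *relaxation with $b$ integer variables* of a market is a convex set $\mathcal M\subseteq[\mathbf l,\mathbf u]\times\mathbb R\times\mathbb R^b$ that contains, for each $\mathbf x\in[\mathbf l,\mathbf u]$, a point $(\mathbf x,v,\mathbf z)$ with $v\ge f(\mathbf x)$ and $\mathbf z$ integral. Auxiliary continuous variables are covered by projecting them out.

We call $\mathcal M$ *$\alpha$-accurate* if, for each $(\bar{\mathbf x},v,\mathbf z)\in\mathcal M$ with $\mathbf z$ integral, some $\mathbf x\in[\mathbf l,\bar{\mathbf x}]$ has $f(\mathbf x)\ge\alpha v$. A model that stays within the ratio $\alpha$ under all appended packing constraints must have this property, since one can append $\mathbf x\le\bar{\mathbf x}$.

**Proposition 1.** *For every $T\ge2$ and $\epsilon>0$ there are $c>0$ and $T$-segment markets with arbitrarily large $m$ for which every $(\alpha_T+\epsilon)$-accurate relaxation has at least $cm$ integer variables.*

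## 4 Application to Joint Assortment and Price Optimization

We now restore the assortment variables and allow at most $M\ge1$ products to be offered:

$$
\max_{\mathbf y\in\{0,1\}^m,\ \mathbf x}\left\{\sum_t\omega_t\frac{\sum_iy_ig^t_i(x_i)}{1+\sum_iy_ih^t_i(x_i)}\ \Bigg|\ \sum_iy_i\le M,\ \ \mathbf l\le\mathbf x\le\mathbf u,\ \ \mathbf B\mathbf x\le\mathbf C\right\}.\tag{Joint}
$$

When $\mathbf l=\mathbf 0$, this covers budgets of the form $\sum_{i\in S}y_ix_i\le W$, because a product that is not offered can be given price zero. Let $J$ be the larger of 16 and the number of rows of $\mathbf B$.

For $T=1$, fixing $\mathbf x$ leaves a polynomially solvable problem (Rusmevichientong, Shen and Shmoys, 2010). Fixing $\mathbf y$ leaves a problem with an approximation scheme. The joint problem is much harder than either.

**Theorem 4.**

*(i) A randomized polynomial-time algorithm attains the ratio $\Omega\big(\frac{\log\log J}{T\log J}\big)$ for (Joint) with probability at least $2/3$.*

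*(ii) Let $T=1$, $M=m$ and all sensitivities equal 1, and let all rows be bundle budgets. Then every positive constant ratio is NP-hard. Moreover, there is a constant $c$ such that no randomized polynomial-time algorithm attains the ratio $c\,\frac{\log\log J}{\log J}$ for all large $J$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$.*

## 5 Conclusion

Under packing constraints, segment-dependent sensitivities rule out an approximation scheme for mixed-logit pricing unless P = NP. Almost all of the loss occurs when the second segment is added. The best polynomial-time ratio falls from $1$ to $1/2$, and further segments lower it only toward $0.48045\ldots$. Adding assortment decisions removes the constant guarantee.

These are worst-case results. The extremal markets use widely separated price scales, and the running time of the Capping Procedure has an exponent that grows with $T$ and $1/\epsilon$. We do not have a closed form for the individual thresholds with $T\ge3$, all of which lie in $[\alpha^*,0.492)$.

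# APPENDIX

## A Proofs

### A.1 Proof of Lemma 1

(i) If $\mathbf 0$ is the only feasible price vector, there is nothing to prove. Otherwise some vertex of the feasible polytope has a coordinate of at least $2^{-\mathrm{poly}(L)}$. All attractions lie between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$, so $\mathrm{OPT}\ge2^{-\mathrm{poly}(L)}$.

Put $\delta'=\delta/3$. We can therefore choose $\tau=\delta'2^{-\mathrm{poly}(L)}$ with $\tau\max\beta_{ti}\le\delta'$ and $\tau\sum_t\omega_t\le\delta'\,\mathrm{OPT}$. Let $G_i$ consist of $l_i$ and those points $\tau(1+\delta'/L)^k$, $k\ge0$, that lie in $[l_i,u_i]$.

Rounding each $x_i$ down to $p_i\in G_i$ preserves feasibility, and $x_i-p_i\le\max\{\tau,\delta'x_i/L\}$. Hence $p_i\ge(1-\delta')x_i-\tau$ and $h^t_i(x_i)\le h^t_i(p_i)\le e^{\delta'}h^t_i(x_i)$. For any assortment, each purchase probability is thus at least $1-\delta'$ times its former value. A rounded optimal solution has revenue at least
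$$(1-\delta')\Big((1-\delta')\mathrm{OPT}-\tau\sum_t\omega_t\Big)\ge(1-\delta)\mathrm{OPT}.$$

(ii) Assign grid prices to the products one at a time. After each product, classify the partial solutions by rounding their $2T$ partial sums $N_t,D_t$ to powers of $1+\delta/m$, with zero as a separate class. Keep one solution per class. There are $(L/\delta)^{O(T)}$ classes.

All summands are nonnegative. By induction, after $i$ products some retained solution matches each partial sum of a best grid solution within a factor $(1+\delta/m)^i$. The best final solution therefore has ratio $e^{-2\delta}(1-\delta)\ge1-3\delta$. Replace $\delta$ by $\delta/3$. ∎

### A.2 Proof of Lemma 2

The function $g(x)=xe^{-\beta x}$ is nonnegative. It is concave and increasing on $[0,1/\beta]$, and decreasing afterwards. If $\bar x\ge1/\beta$, then $g(\min\{\xi,\bar x\})\ge g(\xi)$. If $\bar x<1/\beta$, Jensen's inequality for the concave majorant $g(\min\{x,1/\beta\})$ gives $g(\bar x)\ge\mathbb E\,g(\xi)$. In either case the first claim follows.

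For the second claim we show that

$$
\alpha^*\big(1+\max\{e^{-v},1\}\big)\le e^{-v}+\frac{\alpha^*}{s}\,v\qquad\text{for all }v\in\mathbb R.\tag{4}
$$

By (3), the tangents to $e^{-v}$ at $2s-1$ and at $s-1$ give

$$
e^{-v}\ge e^{1-2s}(2s-v)=\frac{\alpha^*}s(2s-v),\qquad (1-\alpha^*)e^{-v}\ge e^{-s}e^{1-s}(s-v)=\frac{\alpha^*}s(s-v).
$$

The first inequality is (4) for $v\ge0$, and the second is (4) for $v\le0$. Since $s-1<0<2s-1$, equality holds in (4) at both tangent points.

Now put $v=\beta(\xi-\bar x)$, so that $\mathbb Ev=0$. Taking expectations in (4) and multiplying by $e^{-\beta\bar x}$ gives $2\alpha^*\,\mathbb E\,e^{-\beta\zeta}\le\mathbb E\,e^{-\beta\xi}$. ∎

### A.3 Proof of Lemma 3

Let $P$ be large. We build a market in which the actual price of product $i$ is $P^{2i}x_i$. This change of units preserves the relation $\preceq$ and the exponential form of the attractions. Segment $t$ has weight $\omega_t=P^{1-2i(t)}$ and the following attractions:

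- $c_{ti}e^{-x_i}/c_{t0}$ for $i<i(t)$;
- $P^{-1}c_te^{-b_tx_i}/c_{t0}$ for $i=i(t)$;
- $0$ for $i>i(t)$.

Zero parameters are allowed by the remark after (2). Uniformly in $\boldsymbol\zeta$,

$$
\omega_tN_t=\frac{\mathbb E\,\psi_t(\zeta_{i(t)})}{c_{t0}}+O(1/P),\qquad D_t=\frac{\Delta_t(\boldsymbol\zeta)}{c_{t0}}+O(1/P).
$$

Hence the revenue converges uniformly to $\Phi$ as $P\to\infty$, and the claim follows from (1). ∎

### A.4 Proof of Theorem 1

Step 1 enumerates $(L/\delta)^{O(T/\delta)}$ choices, which gives the running time. Every candidate is feasible because $\mathbf B\ge0$. We may assume $\mathrm{OPT}>0$.

**The relaxed solution.** Let $\mathbf x^*$ be a feasible grid vector with $f(\mathbf x^*)\ge(1-\delta)\mathrm{OPT}$. Consider the choice in which

- $D_t(\mathbf x^*)\le d_t\le(1+\delta)D_t(\mathbf x^*)$ for all $t$;
- $H=\{i: h^t_i(x^*_i)>\delta d_t\text{ for some }t\}$;
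- $p_i=x_i^*$ for $i\in H$.

Each segment contributes at most $1/\delta$ products to $H$, so this choice is enumerated. The vector $\mathbf x^*$ is feasible for (LP). The optimal solution $\boldsymbol\xi$ of (LP) therefore has value at least $f(\mathbf x^*)/(1+\delta)$.

**A capped mixed vector.** Form an auxiliary market by raising each lower bound to $l_i'=\min G'_i$ and dividing each $a_{ti}$ by $1+T\delta d_t$. Its objective is

$$
f'(\boldsymbol\zeta)=\sum_t\omega_t\frac{N_t(\boldsymbol\zeta)}{D_t(\boldsymbol\zeta)+T\delta d_t},
$$

where $N_t$ and $D_t$ still refer to the original market. Since $D_t(\boldsymbol\xi)\le d_t$,
$$f'(\boldsymbol\xi)\ge \frac{f(\mathbf x^*)}{(1+\delta)(1+T\delta)}.$$
By (1), there is a mixed vector $\boldsymbol\zeta$, with each $\zeta_i$ supported in $[l'_i,\mathbb E\xi_i]$, such that $f'(\boldsymbol\zeta)\ge(\alpha_T-\delta)f'(\boldsymbol\xi)$. For $i\in H$, the price $\zeta_i$ is deterministic. For $i\notin H$, every value $p$ of $\zeta_i$ satisfies $h^t_i(p)\le h^t_i(l_i')\le\delta d_t$.

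**Removing the randomness.** Put $e_t=D_t(\boldsymbol\zeta)+T\delta d_t$. Among mixed vectors $\boldsymbol\zeta'$ supported on the supports of $\boldsymbol\zeta$, maximize $\sum_t\omega_tN_t(\boldsymbol\zeta')/e_t$ subject to $D_t(\boldsymbol\zeta')\le D_t(\boldsymbol\zeta)$ for all $t$. The optimal value is at least $f'(\boldsymbol\zeta)$.

Apart from nonnegativity, this linear program has $m$ equations and $T$ inequalities. An optimal vertex thus has at most $m+T$ positive probabilities. So at most $T$ products have a random price, and none of them is in $H$. Give each of these products the price $p$ in its support that maximizes $\sum_t\omega_tg^t_i(p)/e_t$.

The resulting vector $\mathbf x$ lies in $[\mathbf l,\mathbb E\boldsymbol\xi]$ and has $D_t(\mathbf x)\le D_t(\boldsymbol\zeta)+T\delta d_t=e_t$. Consequently
$$f(\mathbf x)\ge\sum_t\omega_tN_t(\mathbf x)/e_t\ge f'(\boldsymbol\zeta).$$
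Step 3 finds a vector of revenue at least $(1-\delta)f(\mathbf x)\ge(\alpha_T-O(T\delta))\,\mathrm{OPT}$. ∎

### A.5 Proof of Theorem 2

Splitting a segment into two identical halves shows that $\alpha_{T+1}\le\alpha_T$.

**The bound $\alpha_T\ge\alpha^*$.** Apply Lemma 2 to every product. This gives $\boldsymbol\zeta\preceq\boldsymbol\xi$ with $N_t(\boldsymbol\zeta)\ge N_t(\boldsymbol\xi)/2$. As $2\alpha^*<1$, it also gives $D_t(\boldsymbol\zeta)\le D_t(\boldsymbol\xi)/(2\alpha^*)$. Hence $f(\boldsymbol\zeta)\ge\alpha^*f(\boldsymbol\xi)$.

**One segment.** Taking $\boldsymbol\xi=\mathbf l>\mathbf 0$ shows $\alpha_1\le1$. For the converse, let $r=N(\boldsymbol\xi)/D(\boldsymbol\xi)$ and $\phi_i(x)=(x-r)h_i(x)$, so that $\sum_i\mathbb E\,\phi_i(\xi_i)=r$. The function $\phi_i$ is concave and increasing up to $p_i=r+1/\beta_i$, and decreasing afterwards.

Let $x_i$ be the point of $[l_i,\mathbb E\xi_i]$ closest to $p_i$. If $p_i\le\mathbb E\xi_i$, then $x_i$ maximizes $\phi_i$ on $[l_i,u_i]$. Otherwise $x_i=\mathbb E\xi_i$, and Jensen's inequality applies to the concave majorant $\phi_i(\min\{x,p_i\})$. In both cases $\phi_i(x_i)\ge\mathbb E\,\phi_i(\xi_i)$. Summing gives $N(\mathbf x)\ge rD(\mathbf x)$, so $\alpha_1=1$.

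Applying this to the segment that contributes more to $f(\boldsymbol\xi)$ gives $\alpha_2\ge1/2$.

**Two building blocks.** Put
$$
q=2-1/s\in(0,1),\qquad\sigma=e^{1-s},\qquad w=q(\sigma-1),\qquad \mu=\alpha^*(2+w).
$$
The bounds on $s$ give $w>0.194$ and $1<\mu<1.055<\sigma<1.413$. Let $\theta>0$ be small. Below, $o(1)$ refers to $\theta\to0$ and is uniform in the prices.

A product of *type I* has price interval $[\theta,1/\theta]$. Its random price $\xi^{\rm I}$ is $1/\theta$ with probability $\theta$, and $\theta$ otherwise. Thus $1\le\mathbb E\xi^{\rm I}\le1+\theta$. Let $\gamma_1(x)=x$ and $\gamma_2(x)=(x/\theta)e^{1-x/\theta}$. We have $\gamma_2\le\gamma_2(\theta)=1$, and $\gamma_2=o(1)$ for $x\ge\sqrt\theta$. Hence

$$
\mathbb E(\gamma_1+\gamma_2)(\xi^{\rm I})\ge2-\theta,\qquad \gamma_1+\gamma_2\le1+o(1)\ \text{ on }[\theta,\mathbb E\xi^{\rm I}].\tag{5}
$$

A product of *type II* has price interval $[s,2s]$. Its random price $\xi^{\rm II}$ is $s$ with probability $q$, and $2s$ otherwise. Thus $\mathbb E\xi^{\rm II}=1$. The values of $\xi^{\rm II}-1$ are the two equality cases of (4), so taking expectations there gives $\mathbb E\,e^{1-\xi^{\rm II}}=\mu$.

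Let $\gamma_3(x)=(\sigma-1)(x/s)e^{-(x-s)/\theta}$. For $\theta\le s$, this function decreases on $[s,2s]$ from the value $\sigma-1$, and it is $o(1)$ for $x\ge s+\sqrt\theta$. The function $e^{1-x}$ equals $\sigma$ at $s$ and is at least $1$ on $[s,1]$. Hence

$$
\mathbb E\,\gamma_3(\xi^{\rm II})\ge w,\qquad 1+\gamma_3(x)\le e^{1-x}+o(1)\ \text{ on }[s,1].\tag{6}
$$

For a pair consisting of one product of each type, define
$$
\Gamma(\boldsymbol\zeta)=\mathbb E(\gamma_1+\gamma_2)(\zeta^{\rm I})+\mathbb E\,\gamma_3(\zeta^{\rm II}),\qquad X(\boldsymbol\zeta)=\mathbb E\,e^{1-\zeta^{\rm II}}.
$$
By (5) and (6),

$$
\Gamma(\boldsymbol\xi)\ge\mu/\alpha^*-\theta,\qquad X(\boldsymbol\xi)=\mu,\tag{7}
$$

$$
\Gamma(\boldsymbol\zeta)\le X(\boldsymbol\zeta)+o(1),\qquad 1\le X(\boldsymbol\zeta)\le\sigma\qquad\text{for all }\boldsymbol\zeta\preceq\boldsymbol\xi.\tag{8}
$$

Each of $\gamma_1,\gamma_2,\gamma_3$ has the form required of $\psi_t$ in Lemma 3.

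**Two segments.** Use one product of type I and $\Phi=\mathbb E(\gamma_1+\gamma_2)(\zeta^{\rm I})$. Lemma 3 and (5) give $\alpha_2\le1/2$.

**Three segments.** Use one pair, with the type II product first, and
$$
\Phi(\boldsymbol\zeta)=\frac{\mathbb E(\gamma_1+\gamma_2)(\zeta^{\rm I})}{X(\boldsymbol\zeta)}+\frac{\mathbb E\,\gamma_3(\zeta^{\rm II})}{\sigma}.
$$
For $\boldsymbol\zeta\preceq\boldsymbol\xi$, (8) gives $\Phi\le\Gamma/X\le1+o(1)$. On the other hand, $\Phi(\boldsymbol\xi)\ge(2-\theta)/\mu+w/\sigma$, and $2/\mu+w/\sigma>2.033$. So $\alpha_3<1/2.033<0.492$.

**Many segments.** Use $n\ge2$ pairs, listed one after another, with quantities $\Gamma_j$ and $X_j$. Put $\eta=n^{-1/2}$ and
$$
\Delta_1=\mu,\qquad\Delta_{j+1}=(1-\eta)\Delta_j+\eta X_j,\qquad\Phi=\sum_{j=1}^n\frac{\Gamma_j}{\Delta_j}.
$$
Each $\Delta_j$ has a positive constant term and involves only earlier pairs. Lemma 3 therefore applies with $T=3n$. By (7), all $\Delta_j(\boldsymbol\xi)$ equal $\mu$, so $\Phi(\boldsymbol\xi)\ge n/\alpha^*-o(1)$.

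Now let $\boldsymbol\zeta\preceq\boldsymbol\xi$. All $X_j$ and $\Delta_j$ lie in $[1,\sigma]$. Thus $r_j=X_j/\Delta_j-1$ satisfies $|r_j|\le1/2$, and $\Delta_{j+1}/\Delta_j=1+\eta r_j$. Using $x\le\ln(1+x)+x^2$ for $|x|\le1/2$, we obtain
$$
\eta\sum_{j=1}^n r_j\le\ln\frac{\Delta_{n+1}}{\Delta_1}+\frac{n\eta^2}4\le(1-s)+\frac14<1.
$$
By (8), $\Phi(\boldsymbol\zeta)\le n+\sum_jr_j+o(1)\le n+\sqrt n+o(1)$. Letting $\theta\to0$ proves (iii). ∎

### A.6 Proof of Theorem 3

We use the following result.

> **Theorem (Guruswami and Lee, 2018).** For all integers $Q,k\ge2$ and every $\delta>0$, it is NP-hard to distinguish the following cases for a $Qk$-uniform hypergraph.
>
> - **Yes:** the vertices can be colored with $k$ colors so that every color occurs at least $Q-1$ times in every hyperedge.
> - **No:** every set containing at least a $\delta$ fraction of the vertices contains a hyperedge.

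**The base market.** By (1) and continuity, there are a rational $T$-segment market and a rational $\boldsymbol\xi$ with
$$\operatorname{cap}(\boldsymbol\xi)\le(\alpha_T+\epsilon/4)f(\boldsymbol\xi),\qquad f(\boldsymbol\xi)>0.$$
Choose $k\ge2$ so that each $\xi_i$ is uniform on a list $p_{i1},\dots,p_{ik}$, with repetitions allowed. These objects depend only on $T$ and $\epsilon$.

For a finite set $V$, the *replicated market* has a product $(i,\nu)$ for each base product $i$ and each $\nu\in V$. This product has price interval $[l_i,u_i]$ and attractions $h^t_i/|V|$. Given prices $\mathbf x$ in the replicated market, let $\zeta_i$ be the price of a uniformly random copy of $i$. The revenue of $\mathbf x$ is then exactly $f(\boldsymbol\zeta)$, evaluated in the base market.

**The reduction.** Fix a large $Q$ and take a hypergraph from the theorem above with $\delta=1/Q$. Replace it by $k$ disjoint copies, and call the vertex set $V$. This preserves the No case. In the Yes case, shifting the colors cyclically across the copies makes all color classes equally large. On the replicated market, impose the bundle budgets
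$$
\sum_{\nu\in e}x_{i\nu}\le Qk\,(\mathbb E\xi_i+u_i/Q)\qquad\text{for every base product }i\text{ and hyperedge }e.
$$
The lower bounds satisfy these budgets, so Assumption 1 holds.

**Yes case.** Set $x_{i\nu}=p_{ij}$ when $\nu$ has color $j$. The prices in a bundle sum to at most $(Q-1)k\,\mathbb E\xi_i+ku_i$, so $\mathbf x$ is feasible. Each $\zeta_i$ has the law of $\xi_i$. Hence $\mathrm{OPT}\ge f(\boldsymbol\xi)$.

**No case.** Let $\mathbf x$ be feasible. The set $\{\nu:x_{i\nu}>\mathbb E\xi_i+u_i/Q\}$ contains no hyperedge, so it has fewer than $|V|/Q$ elements. Thus $\mathbb E(\zeta_i-\mathbb E\xi_i)^+\le2u_i/Q$. By (2),
$$\mathrm{OPT}\le\operatorname{cap}(\boldsymbol\xi)+\frac{2K_0}{Q}\sum_iu_i\le(\alpha_T+\epsilon/2)f(\boldsymbol\xi)$$
once the constant $Q$ is large enough. An algorithm with ratio $\alpha_T+\epsilon$ would distinguish the two cases. ∎

### A.7 Proof of Proposition 1

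We adapt the parity argument of Lubin, Vielma and Zadik (2022) to averages of many points. Use the replicated market of Appendix A.6 with $V=[n]$, where $k$ divides $n$. Each coloring $[n]\to[k]$ defines a price vector as in the Yes case. Colorings with equal classes have revenue $f(\boldsymbol\xi)$, and they form at least a fraction $(n+1)^{-k}$ of all colorings.

Fix a large $Q$, and suppose that a relaxation $\mathcal M$ has $b\le n/(Q^2\ln Q)$ integer variables. For each coloring with equal classes, fix a point $(\mathbf x,v,\mathbf z)\in\mathcal M$ above its price vector, with $v\ge f(\boldsymbol\xi)$ and $\mathbf z$ integral. Group these colorings by $\mathbf z$ modulo $Q$.

Draw $Q$ independent uniform colorings. They all lie in the largest group with probability at least
$$Q^{-bQ}(n+1)^{-kQ}\ge e^{-n/Q}(n+1)^{-kQ}.$$
Let $\bar{\mathbf x}$ be the average of their price vectors, and let $U=\sum_iu_i$, summed over the base products. The variables $Y_\nu=U^{-1}\sum_i|\bar x_{i\nu}-\mathbb E\xi_i|$ are independent, lie in $[0,1]$, and have mean at most $Q^{-1/2}$. By Hoeffding's inequality, their average exceeds $2Q^{-1/2}$ with probability at most $e^{-2n/Q}$.

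For large $n$, some draw therefore lies in a single group and has average $Y_\nu$ at most $2Q^{-1/2}$. The average of its $Q$ points is a point $(\bar{\mathbf x},\bar v,\bar{\mathbf z})\in\mathcal M$ with $\bar{\mathbf z}$ integral and $\bar v\ge f(\boldsymbol\xi)$. By (2), every price vector below $\bar{\mathbf x}$ has revenue at most $\operatorname{cap}(\boldsymbol\xi)+2K_0UQ^{-1/2}$. For large $Q$ this is less than $(\alpha_T+\epsilon)\bar v$, so $\mathcal M$ is not $(\alpha_T+\epsilon)$-accurate. The number of products is a constant multiple of $n$, which completes the proof. ∎

### A.8 Proof of Theorem 4

**(i)** Some segment contributes at least $\mathrm{OPT}/T$, and we can optimize for each segment separately. So let $T=1$, $\omega_1=1$ and $\mathrm{OPT}>0$. A solution has revenue at least $r$ exactly when $\sum_iy_i(x_i-r)h_i(x_i)\ge r$.

By Lemma 1(i), there is a grid solution $(\mathbf y^*,\mathbf x^*)$ of revenue $R\ge\mathrm{OPT}/2$. By trying polynomially many powers of two, we obtain $r\in[R/4,R/2]$.

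Put $\mathbf C'=\mathbf C-\mathbf B\mathbf l$. Call $(i,p)$ *admissible* if $p\in G_i$, $p\ge r$, and $B_{ji}(p-l_i)\le C'_j$ for all rows $j$. Give it the value $v_{ip}=\min\{r,(p-r)h_i(p)\}$. Find $\lambda_{ip}\ge0$, indexed by admissible pairs, such that

$$
\sum_p\lambda_{ip}\le1\ \ \forall i,\qquad\sum_{i,p}\lambda_{ip}\le M,\qquad\sum_{i,p}v_{ip}\lambda_{ip}\ge r,\qquad\sum_{i,p}B_{ji}(p-l_i)\lambda_{ip}\le C'_j\ \ \forall j.
$$

This system is feasible, as the pairs $(i,x_i^*)$ with $y^*_i=1$ and $x^*_i\ge r$ give an integral solution.

Independently for each $i$, select product $i$ at price $p_i=p$ with probability $\lambda_{ip}$. Consider three events.

- The total value $Y$ of the selection is at least $r/2$. Since $\operatorname{Var}Y\le r\,\mathbb EY\le(\mathbb EY)^2$, the Paley–Zygmund inequality gives this probability at least $1/8$.
- At most $32M$ products are selected. By Markov's inequality this fails with probability at most $1/32$.
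- In every row $j$, the sum of $B_{ji}(p_i-l_i)$ over the selected products is at most $\Lambda C'_j$. By the Chernoff bound this fails with probability at most $J(e/\Lambda)^\Lambda$. This is at most $1/32$ for some $\Lambda=O(\log J/\log\log J)$.

All three hold with probability at least $1/16$. In that case, offer the $M$ most valuable selected products, or all of them if there are fewer. Their total value is at least $r/64$. Charge $x_i=l_i+(p_i-l_i)/\Lambda$ for them, and set $x_i=l_i$ for the others.

This solution is feasible, and each offered product has $p_i/\Lambda\le x_i\le p_i$. With $r'=r/(64\Lambda)$,
$$
\sum_iy_i(x_i-r')h_i(x_i)\ge\frac1\Lambda\sum_{i:\,y_i=1}(p_i-r)h_i(p_i)\ge r'.
$$
The revenue is therefore at least $r'\ge\mathrm{OPT}/(512\Lambda)$. A constant number of repetitions raises the success probability to $2/3$.

**(ii)** We put clique constraints, as in Chekuri and Khanna (2004), on the conflict graph of Feige et al. (1996). A threshold of the same order occurs in directed routing (Chuzhoy et al., 2007). We start from the bounded-degree form of Label Cover.

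> **Theorem (Arora et al., 1998; Raz, 1998; Feige, 1998).** There is a constant $\gamma>0$ with the following property. For every $\rho\ge1$, a 3SAT formula of size $n$ can be transformed in time $n^{O(\rho)}$ into a bipartite graph with edge set $E$, a set of labels for each vertex, and a set of allowed label pairs for each edge. Degrees and label sets have size $2^{O(\rho)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than $2^{-\gamma\rho}|E|$ edges.

Given $k\ge2$, choose $\rho=O(\log k)$ with $2^{-\gamma\rho}\le k^{-3}$. Create one product for each edge and each of its allowed label pairs. It has price interval $[1/k,1]$ and attraction $e^{-x}/|E|$. A bundle is any set of $k$ products whose edges share a vertex and which give that vertex $k$ distinct labels. Every bundle has budget 2. Both $J$ and the time for the construction are at most $n^{O(\rho)}2^{O(\rho k)}$.

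Suppose that some labeling satisfies all edges. Offer the $|E|$ products that agree with it at price 1, and give all other products price $1/k$. Each bundle contains at most one offered product, so this is feasible. The revenue is $1/(1+e)>1/4$.

Now suppose that the formula is unsatisfiable. In a feasible solution, let $S$ be the set of offered products with price above $2/k$. No bundle lies in $S$, so $S$ gives each vertex fewer than $k$ distinct labels. Choose one of these labels for each vertex, uniformly and independently, or any label if there is none.

Each product in $S$ agrees with this labeling with probability at least $k^{-2}$, and at most one product per edge can agree. Hence $|S|k^{-2}\le k^{-3}|E|$. Each product in $S$ earns at most $1/|E|$, and the other products together earn at most $2/k$. The revenue is therefore at most $3/k$.

So the ratio $12/k$ suffices to decide satisfiability. Taking $k$ constant proves NP-hardness of every constant ratio. For $k=\lceil\log n\rceil$, the reduction takes time $n^{O(\log\log n)}$ and $\log J=O(k\log k)$. Then $12/k=O(\log\log J/\log J)$, which proves the last claim. ∎
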